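# Convergence of Bounded Archives to ε-Pareto Sets for Non-Injective Problems with Weak Pareto Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schütze, Laumanns, Coello Coello, Dellnitz and Talbi proved that stochastic search with a finite archive converges to an ε-Pareto set of a continuous problem on a compact domain. They assume that the objective map is injective and that all weak Pareto points are Pareto optimal. Keeping their assumption on the sampling process, we first remove the second hypothesis. We give a deterministic archiver whose objective vectors converge to those of an ε-Pareto set for every continuous problem, and whose entries converge if the map is injective on the Pareto set.

On domains without isolated points we then remove injectivity as well, for all Hölder continuous problems and, more generally, for any prescribed modulus of continuity. In this setting a randomized archiver converges with probability one, in parameter space, to finitely many Pareto points whose images are well separated and approximate the front without gaps. For $k$ objectives, all our archives have size $O(\epsilon^{-(k-1)})$ at all times, which is the optimal order. Finally, on such domains and for $k\ge2$, we show that either guarantee (convergence of the entries, or absence of gaps) is attainable on a union of modulus classes exactly when a single modulus dominates them all.

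**Key-words:** multi-objective optimization, archiving, convergence, ε-dominance, weak Pareto points.

## 1 Introduction

The Pareto set of a continuous multi-objective problem is usually infinite, while a search algorithm can store only finitely many points. One would therefore like its archive to remain small and to converge to an *ε-Pareto set*, that is, a set of Pareto points which dominates every feasible point up to an error ε.

Archivers which ε-dominate all points seen so far were introduced in [7]. For finite search spaces their limit behavior is well understood, also when the archive size is prescribed [8, 9]. For continuous problems, convergence to an ε-Pareto set was proved in [15], with a bound of order $\epsilon^{-k}$ on the archive size. Later work treats gap free approximations of the front [16], nearly optimal solutions [13], and Hausdorff approximations of bounded size [5]; see also the monograph [14].

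The theorem of [15] has two structural hypotheses: every weak Pareto point is Pareto optimal, and the objective map is injective. To our knowledge, the later work does not obtain convergence of the entries to an ε-Pareto set without hypotheses of this kind. Both are restrictive. The first fails for the identity map on a square. The second fails, by invariance of domain, for *every* continuous problem with more variables than objectives whose domain has an interior point.

The aim of this paper is to determine how far both hypotheses can be removed.

- For arbitrary continuous problems we drop the first hypothesis. Injectivity is then needed only on the Pareto set, and only for convergence in parameter space (Theorem 3.2).
- For problems with a prescribed modulus of continuity, on domains without isolated points, we drop both (Theorem 3.5). One archiver covers all Hölder continuous problems, without knowing the exponent or the constant.
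- Under the same assumptions we obtain a limit which is also a uniform, gap free representation of the front (Theorem 3.6).

We then show that the archive sizes have optimal order, and that the assumption on the modulus cannot be omitted.

Several ingredients are known. The grid of Algorithm 2 and the upper bound on its size are due to [7], and scalar tie-breaking inside a box is used in [2]. We compare points through the logarithms of the factors of the Nash product [10]. Our first comparison rule is a cone order in the spirit of Ekeland's principle [4] and of α-domination [6]. The second selects a minimizer by a vanishing penalty, as in Tikhonov regularization [1]. The negative result hides narrow wells in unsampled regions, as in [17], and is related to impossibility results for tests that must be eventually correct [3].

## 2 Background

Throughout, $Q\subset\mathbb R^n$ is nonempty and compact, $F=(f_1,\dots,f_k):Q\to\mathbb R^k$ is continuous, and we consider
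$$\min_{x\in Q}F(x).\tag{MOP}$$
The relations $\le$ and $<$ between vectors are meant in every component. We write $\mathbf 1=(1,\dots,1)$, $\|\cdot\|$ for the maximum norm, and $d_H$ for the associated Hausdorff distance. Convergence of sets refers to $d_H$.

**Definition 2.1** Let $\epsilon\in(0,\infty)^k$.

(a) A point $x$ *dominates* $x'$ if $F(x)\le F(x')$ and $F(x)\ne F(x')$. The *Pareto set* $P_Q$ consists of the points of $Q$ that no point of $Q$ dominates, and $F(P_Q)$ is the *front*.

(b) A point $x\in Q$ is a *weak Pareto point* if no $x'\in Q$ satisfies $F(x')<F(x)$.

(c) A point $x$ *ε-dominates* $x'$ if $F(x)-\epsilon\le F(x')$ and $F(x)-\epsilon\neq F(x')$.

(d) A set $A\subset Q$ is an *ε-approximate Pareto set* if each point of $Q$ is ε-dominated by a point of $A$. It is an *ε-Pareto set* if moreover $A\subset P_Q$.

Dividing $f_i$ by $\epsilon_i$, **we assume from now on that $\epsilon=\mathbf 1$**. Distances in image space are thus measured in units of ε. Let $m_i$ and $M_i$ be the minimum and maximum of the rescaled $f_i$. No archiver needs to know them.

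**Algorithm 1** (generic stochastic search)

```
1: A_0 := ∅
2: for t = 1, 2, ... do
3:     generate a sample p_t ∈ Q
4:     A_t := Update(p_t, A_{t-1})
```

Finite populations are covered by processing their members one at a time. The generator may depend on the whole past. The sampling assumption of [15] is
$$\mathbb P\big(\exists t:\ \|p_t-x\|<\delta\big)=1\qquad\text{for all }x\in Q,\ \delta>0.\tag{G}$$
Since $Q$ has a countable base, (G) says that the samples are dense in $Q$ with probability one. We also name two conditions on the problem:

- **(W)** Every weak Pareto point belongs to $P_Q$.
- **(I)** $F$ is injective on $P_Q$.

The result to be improved is the following.

**Theorem 2.2** ([15, Theorems 3.5 and 4.3]) Assume (G) and (W), and let $F$ be injective on the whole domain. With the archiver ArchiveUpdate2 of [15], the following holds with probability one: the archives are eventually ε-approximate Pareto sets of constant size, and they converge to an ε-Pareto set. Their size is at most $\prod_{i=1}^k\lceil 3(M_i-m_i)\rceil$.

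To dispense with injectivity, we relate the progress of the sampling to the continuity of $F$. Put
$$\operatorname{osc}_F(\delta)=\max\{\|F(x)-F(x')\|:\ x,x'\in Q,\ \|x-x'\|\le\delta\}.$$

**Definition 2.3** (a) A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ vanishing exactly at $0$. We write $F\in C^\omega$ if $\operatorname{osc}_F(\delta)=O(\omega(\delta))$ as $\delta\to0$.

(b) Let the sequence of samples be cut into consecutive finite nonempty *blocks* $B_1,B_2,\dots$, and let $\delta_r=\max_{x\in Q}\min_{p\in B_r}\|x-p\|$. The blocks are *dense* if $\delta_r\to0$. They are *fine for $F$* if in addition $r\operatorname{osc}_F(\delta_r)\to0$.

Every class $C^\omega$ contains the Lipschitz maps. The class of the single modulus $\omega(\delta)=\sum_{j\ge1}2^{-j}\delta^{1/j}$ contains all Hölder continuous maps. The next lemma shows that an archiver can form fine blocks online, without influencing the generator.

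**Lemma 2.4** (a) Let $Q$ have no isolated points, assume (G), and let $\omega$ be a modulus. There is a rule for ending blocks, depending only on $Q$ and $\omega$, such that with probability one the blocks are dense and are fine for every $F\in C^\omega$.

(b) Let $Q$ be any compact set. Suppose there are $\kappa,d>0$ such that
$$\mathbb P(\|p_t-x\|\le\delta\mid p_1,\dots,p_{t-1})\ge\kappa\delta^d\qquad\text{for all }t,\ x\in Q,\ \delta\in(0,1].$$
Then with probability one the blocks $B_r=(p_t)_{2^{r-1}\le t<2^r}$ are fine for every Hölder continuous $F$.

*Proof:* (a) Choose $\rho_r\in(0,1/r]$ with $\omega(\rho_r)\le r^{-2}$. Cover $Q$ by a finite list of open balls of radius $\rho_r/2$ with centers in $Q$. In block $r$, wait for a sample in the first ball, then for one in the second, and so on. End the block when the list is exhausted.

As $Q$ has no isolated points, every tail of a dense sequence is dense. Hence all blocks end, with probability one. We have $\delta_r\le\rho_r$, and so $r\operatorname{osc}_F(\delta_r)=O(1/r)$ for $F\in C^\omega$.

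(b) Put $\rho_r=2^{-r/(2d)}$, and cover $Q$ by $O(\rho_r^{-n})$ closed balls of radius $\rho_r$ with centers in $Q$. Block $r$ misses a given ball with probability at most $\exp(-\kappa2^{r/2-1})$. By the union bound and the Borel–Cantelli lemma, with probability one $\delta_r\le2\rho_r$ for all large $r$. Then $\operatorname{osc}_F(\delta_r)$ decays geometrically for every Hölder continuous $F$. ∎

Part (b) applies, for instance, if $Q$ is a box and each sample is, with a fixed positive probability, drawn uniformly from $Q$.

## 3 The Algorithms

For $c\in\mathbb R^k$ define the relatively open set $Q_c$ and the map $u^c:Q_c\to\mathbb R^k$ by
$$Q_c=\{x\in Q:\ F(x)<c\},\qquad u^c_i(x)=-\log\big(c_i-f_i(x)\big).$$
We call $c$ a *corner*. A point which dominates a point of $Q_c$ lies in $Q_c$ itself. The logarithms will keep the archive entries away from the boundary of $Q_c$.

Our first archiver uses the grid of [7]. Let $c(x)=\lfloor F(x)\rfloor+\mathbf 1$, so that $c(x)-\mathbf 1\le F(x)<c(x)$. The meaning of "beats" is specified below.

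**Algorithm 2** $A:=\mathrm{BoxUpdate}(p,A)$

```
1: if some a ∈ A has c(a) = c(p) then
2:     if p beats a at the corner c(p) then replace a by p
3: else if no a ∈ A has c(a) ≤ c(p) then
4:     remove all a ∈ A with c(p) ≤ c(a), and insert p
```

**Lemma 3.1** Let $\mathcal C$ be the set of minimal elements of the finite set $\{c(x):x\in Q\}$. For any rule in line 2 the following holds.

(a) The corners $c(a)$, $a\in A_t$, are pairwise incomparable.

(b) Any subset of $Q$ which meets $Q_c$ for all $c\in\mathcal C$ is an ε-approximate Pareto set.

(c) Let $c\in\mathcal C$. Then $Q_c=\{x:c(x)=c\}$, and the first sample in $Q_c$ is inserted. From then on $A_t$ contains exactly one point $a_t^c$ of $Q_c$. Every later sample in $Q_c$ is compared with it in line 2, and it changes in no other way.

(d) If the samples are dense, then $A_t=\{a^c_t:c\in\mathcal C\}$ for all large $t$.

*Proof:* (a) Lines 2 and 4 preserve this property.

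(b) Given $x\in Q$, choose $c\in\mathcal C$ with $c\le c(x)$. Every $a\in Q_c$ satisfies $F(a)-\mathbf 1<c-\mathbf 1\le F(x)$.

(c) For integer $c$, the condition $F(x)<c$ is equivalent to $c(x)\le c$. By minimality this means $c(x)=c$. Thus the first sample in $Q_c$ reaches line 4, and line 4 never removes a point of $Q_c$.

(d) Each of the finitely many nonempty relatively open sets $Q_c$, $c\in\mathcal C$, is eventually sampled. After that, (a) excludes all other corners. ∎

We first use a deterministic rule which needs no memory besides the archive. For $z\in\mathbb R^k$ let $\varphi(z)=\sum_iz_i-\frac12\sum_i|z_i|$.

**Cone rule.** The point $p$ beats $a$ at $c$ if $\varphi\big(u^c(a)-u^c(p)\big)>0$.

**Theorem 3.2** Let $Q$ be compact and $F$ continuous, and assume (G). For Algorithm 2 with the cone rule, the following holds with probability one.

(a) From some time on, $A_t$ is an ε-approximate Pareto set and $|A_t|$ is constant.

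(b) There is a finite ε-Pareto set $A^*$ with $F(A_t)\to F(A^*)$. Moreover, $\max_{a\in A_t}\operatorname{dist}(a,P_Q)\to0$.

(c) If (I) holds, then $A_t\to A^*$.

*Proof:* Fix a run with dense samples. Part (a) follows from Lemma 3.1.

(b) Fix $c\in\mathcal C$, and write $u=u^c$ and $a_t=a^c_t$. On $Q_c$ we have $c-\mathbf 1\le F<c$, so $u\ge0$. A replacement of $a$ by $p$ lowers $\sum_iu_i$ by more than $\frac12\sum_i|u_i(a)-u_i(p)|$. Hence the sequence $u(a_t)$ has finite length and converges to some $u^*\in\mathbb R^k$. Consequently $F(a_t)$ converges to the vector $y^c$ with $y^c_i=c_i-e^{-u_i^*}<c_i$. By compactness, $y^c=F(x^c)$ for some $x^c\in Q_c$.

The function $\varphi$ is continuous and superadditive, and $\varphi(0)=0$. Summing over the replacements after time $t$ and passing to the limit gives
$$\varphi\big(u(a_t)-u^*\big)\ge0\qquad\text{whenever $a_t$ is defined.}\tag{1}$$

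Suppose that some $x\in Q$ dominates $x^c$. Then $x\in Q_c$, and $u^*-u(x)$ is nonnegative and nonzero, so $\varphi(u^*-u(x))>0$. By continuity and density, some sample $p_t\in Q_c$ satisfies $\varphi(u^*-u(p_t))>0$. Together with (1) and superadditivity, this yields
$$\varphi\big(u(a_t)-u(p_t)\big)>0.$$
But after $p_t$ has been processed, either $a_t=p_t$, or $p_t$ has failed to beat $a_t$. In both cases the left-hand side is at most $0$. This contradiction shows that $x^c\in P_Q$.

By Lemma 3.1(b), $A^*=\{x^c:c\in\mathcal C\}$ is an ε-Pareto set. Every cluster point of $(a_t)$ lies in $F^{-1}(y^c)\subset P_Q$, which gives the second claim.

(c) Under (I) we have $F^{-1}(y^c)=\{x^c\}$, so $x^c$ is the only cluster point. ∎

Next, we turn to problems without (I). The difficulty already appears for $Q=[-2,2]$ and $f_1=f_2=(x^2-1)^2$, with independent uniform samples. The archiver of Theorem 2.2 keeps the best sample so far. This sample changes infinitely often, and its successive signs are independent and uniform, so the archive does not converge.

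To prevent such jumps we add a penalty which vanishes more slowly than the sampling error. Before the run, draw $(w,v)$ uniformly from $[1,2]^k\times[-1,1]^n$, and put $g^c(x)=\langle w,u^c(x)\rangle$.

**Penalty rule.** During block $r$, the point $p$ beats $a$ at $c$ if
$$g^c(p)+\frac{\langle v,p\rangle}{r}<g^c(a)+\frac{\langle v,a\rangle}{r}.$$

**Lemma 3.3** Let $Q_c\ne\emptyset$.

(a) The sublevel sets of $g^c$ on $Q_c$ are compact. The set $S^c$ of its minimizers is a nonempty compact subset of $P_Q$.

(b) For almost every $(w,v)$, the map $F$ is constant on $S^c$, and $\langle v,\cdot\rangle$ has a unique minimizer $x^c$ on $S^c$.

*Proof:* (a) Each $u^c_i$ is bounded below. On a sublevel set each $u_i^c$ is therefore also bounded above. So the sublevel set is a closed subset of a compact set $\{x:F(x)\le c-\gamma\mathbf 1\}\subset Q_c$, with $\gamma>0$. A point dominating a minimizer would lie in $Q_c$ and have a smaller value of $g^c$.

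(b) We use the following facts [11, §25]. A finite concave function on an open convex set is differentiable almost everywhere. It is differentiable exactly where all its partial derivatives exist, and there its supergradient is unique.

The function $w\mapsto\min_{x\in Q_c}\langle w,u^c(x)\rangle$ is concave on $(0,\infty)^k$, and $u^c(x)$ is a supergradient at $w$ for each $x\in S^c=S^c(w)$. Thus, for almost every $w$, the map $u^c$ is constant on $S^c$, and so is $F$.

Likewise, for fixed $w$ the function $v\mapsto\mu(w,v)=\min_{x\in S^c(w)}\langle v,x\rangle$ is concave, and every minimizing $x$ is a supergradient. The minimizer is therefore unique wherever this function is differentiable, which is the case for almost every $v$.

Finally, if $w_j\to w$ and $x_j\in S^c(w_j)$, then the $x_j$ stay in a compact subset of $Q_c$, as in (a), and their cluster points lie in $S^c(w)$. Hence $\mu$ is lower semicontinuous. The set of pairs $(w,v)$ at which a partial derivative in $v$ fails to exist is therefore Borel, and it is null by Fubini's theorem. ∎

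Call $(w,v)$ *generic* if the conclusion of (b) holds for all rational $c$ with $Q_c\neq\emptyset$. This event has probability one. The arguments below concern a single run, so the generator may depend on $(w,v)$.

**Lemma 3.4** Let $(w,v)$ be generic, let $c$ be rational, and let the blocks be dense. Suppose that, from some time on, a point $a_t\in Q_c$ is maintained by comparing it with every new sample in $Q_c$ under the penalty rule.

(a) All cluster points of $(a_t)$ lie in $S^c$, and $F(a_t)\to F(x^c)$.

(b) If (I) holds or the blocks are fine for $F$, then $a_t\to x^c$.

*Proof:* Write $g=g^c$ and $h(x)=\langle v,x\rangle-\min_Q\langle v,\cdot\rangle\ge0$. Using $h$ instead of $\langle v,\cdot\rangle$ does not change the rule. Let $r(t)$ be the index of the block containing $p_t$, and put
$$V_t=g(a_t)+h(a_t)/r(t).$$
Then $V_t$ is nonincreasing, and $V_t\le g(p_t)+h(p_t)/r(t)$ whenever $p_t\in Q_c$.

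Choose $q_r\in B_r$ with $\|q_r-x^c\|\le\delta_r$. For large $r$ we have $q_r\in Q_c$. The function $y\mapsto-\sum_iw_i\log(c_i-y_i)$ is Lipschitz near $F(x^c)$, say with constant $L$. Therefore, for large $r$ and all $t$ with $r(t)=r+1$,
$$g(a_t)+\frac{h(a_t)}{r+1}\le g(x^c)+L\operatorname{osc}_F(\delta_r)+\frac{h(q_r)}r.\tag{2}$$

(a) By (2), $g(a_t)\to g(x^c)=\min g$. The claim follows from Lemma 3.3.

(b) Under (I) we have $S^c=\{x^c\}$, and (a) suffices. Now let the blocks be fine. Since $g(a_t)\ge g(x^c)$, inequality (2) gives
$$h(a_t)\le L(r+1)\operatorname{osc}_F(\delta_r)+(1+1/r)\,h(q_r).$$
The right-hand side tends to $h(x^c)$. Every cluster point of $(a_t)$ thus minimizes $h$ on $S^c$, and so equals $x^c$. ∎

**Theorem 3.5** Let $Q$ be compact and $F$ continuous, and use Algorithm 2 with the penalty rule.

(a) If the blocks are dense with probability one, all conclusions of Theorem 3.2 hold.

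(b) If the blocks are fine for $F$ with probability one, then $A_t$ converges with probability one to a finite ε-Pareto set. Neither (W) nor (I) is required.

In particular, (b) applies to every $F\in C^\omega$ in the situation of Lemma 2.4(a), and to every Hölder continuous $F$ in that of Lemma 2.4(b).

*Proof:* Dense blocks imply dense samples. By Lemma 3.1, eventually $A_t=\{a_t^c:c\in\mathcal C\}$, and Lemma 3.4 applies to each sequence $(a^c_t)$. By Lemmas 3.1(b) and 3.3(a), $A^*=\{x^c:c\in\mathcal C\}$ is an ε-Pareto set. ∎

An ε-Pareto set can leave large gaps where the front is flat [15, Remarks 4.2]. To close these gaps without (W), an archiver has to distinguish nearly flat parts of the front, which must be represented, from exactly flat dominated parts, which must not.

Algorithm 3 does this by testing whether the part of $F(Q)$ below a corner is small. Fix $\eta\in(0,1/25]$ and put $\Delta=1-4\eta$. Fix a sequence $z_1,z_2,\dots$ in $\mathbb Q^k$ in which every rational vector occurs infinitely often. The algorithm stores pairs $(c,a)$ of a corner and a point, and $A_t$ is the set of the points of these pairs.

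**Algorithm 3** NetUpdate

```
1: start with no pairs and with τ := η
2: for r = 1, 2, ... do
3:     for each sample p of B_r, in order, do
4:         for each stored pair (c,a) with F(p) < c do
5:             if ‖F(p) − c‖ > 2η then delete the pair and set τ := τ/2
6:             else if p beats a at c (penalty rule) then replace a by p
7:     if (T1), (T2), (T3) hold, add the pair (z_r, b), with b from (T1)
```

The tests are:

- **(T1)** Some $b\in B_r$ satisfies $F(b)<z_r$. We take the first such $b$.
- **(T2)** Every $p\in B_r$ with $F(p)<z_r+\frac1r\mathbf 1$ satisfies $\|F(p)-z_r\|\le\tau$.
- **(T3)** Every stored corner $c$ satisfies $\|c-z_r\|\ge\Delta$ and $c\not\le z_r$.

The block need not be stored: (T1) requires one additional point, and (T2) a running maximum.

**Theorem 3.6** Let $Q$ be compact and $F$ continuous. Assume one of the following:

(i) With probability one, the blocks are fine for $F$.

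(ii) With probability one, the blocks are dense, and (W) holds.

Then, with probability one, there is a finite ε-Pareto set $A^*$ such that the archives of Algorithm 3 have the following properties.

(a) From some time on, $A_t$ is an ε-approximate Pareto set and $|A_t|=|A^*|$.

(b) $F(A_t)\to F(A^*)$. In case (i), and also in case (ii) if (I) holds, $A_t\to A^*$.

(c) $d_H\big(F(A^*),F(P_Q)\big)\le1-\eta$, and $\|F(x)-F(x')\|\ge1-8\eta$ for distinct $x,x'\in A^*$.

*Proof:* Fix a run in which $(w,v)$ is generic and the blocks are as assumed.

*Step 1: invariants.* By (T1), (T2) and lines 4–6, every stored pair satisfies
$$F(a)<c,\qquad\|F(a)-c\|\le2\eta.\tag{3}$$
By (T1) and (T2), all stored corners lie in $\prod_i(m_i,M_i+\eta]$. By (T3), they have mutual distance at least $\Delta$. In particular, their number is bounded.

The stored corners are also pairwise incomparable. Indeed, let $(z_r,b)$ be added while $c$ is stored. Test (T3) excludes $c\le z_r$. If $z_r\le c$, then $F(b)<z_r\le c$. The pair with corner $c$ was present throughout block $r$ and survived the sample $b$. Hence $\|z_r-c\|\le\|F(b)-c\|\le2\eta<\Delta$, contrary to (T3).

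*Step 2: only finitely many pairs are deleted.* In case (i), $\operatorname{osc}_F(\delta_r)<\min\{1/r,\eta\}$ for all large $r$. Suppose a pair is added at the end of such a block, and let $x\in Q$ satisfy $F(x)<z_r$. Choose $p\in B_r$ with $\|p-x\|\le\delta_r$. Then $F(p)<z_r+\frac1r\mathbf 1$, so (T2) gives
$$\|F(x)-z_r\|\le\eta+\tau\le2\eta.$$
Thus no sample can ever delete this pair.

In case (ii), suppose that infinitely many pairs are deleted. Then $\tau\to0$. List the deleted pairs in the order of their creation. Let the $j$-th be created as $(c_j,b_j)$ in block $r_j$ with tolerance $\tau_j$, and let it be deleted by the sample $x_j$. Then $r_j\to\infty$ and $\tau_j\to0$.

Along a subsequence, $b_j\to b$ and $x_j\to x$. By (T2), $c_j\to F(b)$. Lines 4 and 5 give $F(x)\le F(b)$ and $\|F(x)-F(b)\|\ge2\eta$, so $b\notin P_Q$. By (W) there is $x'\in Q$ with $F(x')<F(b)$. Choose $q_j\in B_{r_j}$ with $q_j\to x'$. For large $j$ we have $F(q_j)<c_j$, so (T2) gives $\|F(q_j)-c_j\|\le\tau_j$. In the limit $F(x')=F(b)$, a contradiction.

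*Step 3: convergence.* By Steps 1 and 2, only finitely many pairs are added. From some time on there are no additions or deletions, and both the set $\mathcal C^*$ of stored corners and the tolerance $\tau>0$ are constant. Lemma 3.4 then applies to each $c\in\mathcal C^*$. This proves (b) for
$$A^*=\{x^c:c\in\mathcal C^*\}\subset P_Q.$$
By (3), $\|F(x^c)-c\|\le2\eta$. Thus, in $A_t$ as well as in $A^*$, points belonging to different corners have images at distance at least $\Delta-4\eta=1-8\eta$. In particular, $|A_t|=|\mathcal C^*|=|A^*|$ for large $t$.

*Step 4: there are no gaps.* Let $y\in F(P_Q)$, and let $\tau$ have its final value. The compact sets
$$K_\gamma=\{y'\in F(Q):\ y'\le y+2\gamma\mathbf 1\}$$
decrease to $\{y\}$ as $\gamma\downarrow0$. Choose $\gamma\in(0,\tau/2]$ such that $K_\gamma$ lies within distance $\tau/2$ of $y$. Choose a rational $z$ with $y<z<y+\gamma\mathbf 1$. Then all of $K_\gamma$ lies within distance $\tau$ of $z$.

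Consider a sufficiently large $r$ with $z_r=z$. Test (T1) holds because $Q_z$ is nonempty and relatively open, and the blocks are dense. Test (T2) holds because $1/r<\gamma$, so that every vector tested lies in $K_\gamma$. No pair is added, hence (T3) fails for some stored pair $(c,a)$ with $c\in\mathcal C^*$.

If $c\le z$, then $F(a)<c\le z$. So $F(a)\in K_\gamma$ and $\|c-z\|\le\|F(a)-z\|\le\tau<\Delta$. Whichever part of (T3) fails, we therefore have $\|c-z\|<\Delta$, and hence $\|c-y\|<1-3\eta$. By (3), both $F(x^c)$ and the image of the point currently stored with $c$ are at distance less than $1-\eta$ from $y$. This completes (c).

Finally, for every $x\in Q$ there is $y\in F(P_Q)$ with $y\le F(x)$: minimize $\sum_if_i$ over $\{x':F(x')\le F(x)\}$. A point whose image is at distance less than $1$ from $y$ ε-dominates $x$. Hence $A^*$ is an ε-Pareto set, and (a) holds. ∎

**Remarks 3.7** (a) By Lemma 2.4(a), case (i) can be arranged for all Hölder continuous problems at once, under (G) alone, on any compact domain without isolated points.

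(b) Part (c) says that $F(A^*)$ is a uniform representation of the front in the sense of [12]. The bounds on its coverage error and on its spacing are both arbitrarily close to ε when $\eta$ is small.

(c) Unlike the archiver of Theorem 2.2, ours may replace an entry by a point that is worse in some objective. Algorithm 3 may also have an empty archive early in the run.

## 4 Bounds on the Archive Sizes

Let $\alpha(N_1,\dots,N_k)$ be the largest size of an antichain in $\prod_i\{0,\dots,N_i-1\}$. An antichain meets each axis-parallel line at most once, and the vectors with a fixed coordinate sum form an antichain. Therefore
$$\frac{\prod_iN_i}{\sum_iN_i}\le\alpha(N_1,\dots,N_k)\le\frac{\prod_iN_i}{\max_iN_i}.\tag{4}$$

**Theorem 4.1** (a) With either rule, Algorithm 2 satisfies $|A_t|\le\alpha(N_1,\dots,N_k)$ for all $t$, where $N_i=\lfloor M_i\rfloor-\lfloor m_i\rfloor+1$.

(b) For any positive integers $N_1,\dots,N_k$ there is a Lipschitz map $F:[0,1]\to\prod_i[0,N_i)$ for which every ε-approximate Pareto set has at least $\alpha(N_1,\dots,N_k)$ elements.

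*Proof:* (a) This follows from Lemma 3.1(a), as in [7].

(b) Let $E$ be a largest antichain. Choose $\lambda>1$ with $\lambda(N_i-1)<N_i$ for all $i$. Let $F$ parametrize a polygonal path which visits all points $\lambda e$, $e\in E$, and passes through $\lambda(N_1-1,\dots,N_k-1)$ between consecutive visits.

For each $x$ there is $e\in E$ with $F(x)\ge\lambda e$. If $x$ ε-dominates a point with image $\lambda e'$, $e'\in E$, then $e_i-e'_i\le1/\lambda<1$ for all $i$. Thus $e\le e'$, and so $e=e'$. Different elements of $E$ therefore require different points. ∎

**Theorem 4.2** (a) Algorithm 3 satisfies, for all $t$,
$$|A_t|\le\sum_{j=1}^k\prod_{i\ne j}N'_i,\qquad N'_i=\left\lfloor\frac{M_i-m_i+\eta}{\Delta}\right\rfloor+1.$$

(b) Let $D\subset\mathbb R^k$ be any finite set such that every point of the front is within distance $1$ of $D$. Then the limit set in Theorem 3.6 satisfies $|A^*|\le3^k|D|$.

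*Proof:* (a) We use Step 1 of the proof of Theorem 3.6, which needs no assumption on the blocks. Give a stored corner $c$ the index $(\lfloor(c_i-m_i)/\Delta\rfloor)_i\in\prod_i\{0,\dots,N_i'-1\}$. Two indices cannot coincide, since the corners have distance at least $\Delta$. They cannot differ by a nonzero multiple of $\mathbf 1$, since the corners are incomparable. So each line of direction $\mathbf 1$ carries at most one index. Every such line through a point of the index box contains a point of the box with a zero coordinate, which gives the bound.

(b) A closed ball of radius $1$ is a union of $3^k$ cubes of side $2/3$. Since $1-8\eta>2/3$, each cube contains the image of at most one point of $A^*$. ∎

In the original scale, take $\epsilon_1=\dots=\epsilon_k=\epsilon$ and fixed objective ranges. Both archivers then store $O(\epsilon^{-(k-1)})$ points, compared with the bound $O(\epsilon^{-k})$ of Theorem 2.2. By (4) and Theorem 4.1(b), this order is optimal.

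## 5 Necessity of a Common Modulus

Theorems 3.5 and 3.6 replace the structural hypotheses by an arbitrary, but prescribed, modulus of continuity. We now show that this cannot be avoided, even with unlimited memory. In this section $Q$ has no isolated points and $k\ge2$.

A *method* uses a random seed whose law does not depend on $F$. It chooses $p_t\in Q$ as a measurable function of the seed and of the values observed so far. After observing $F(p_t)$, it outputs a finite set $A_t\subset Q$ in the same manner. We consider two properties of a run, with the convention that the empty set has infinite distance from nonempty sets:

- **(C)** $A_t$ converges to a nonempty finite subset of $P_Q$.
- **(H)** $\limsup_t d_H\big(F(A_t),F(P_Q)\big)\le1$.

We begin with methods that evaluate a scalar function and output bits.

**Lemma 5.1** Let $U_0,U_1\subset Q$ be disjoint, nonempty and relatively open. Let a method output bits $\beta_t$. Suppose that, for $i=0,1$ and every Lipschitz $f:Q\to\mathbb R$ with $\operatorname{argmin}f\subset U_i$, with probability one $\beta_t=i$ for all large $t$.

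Then there is a modulus $\omega^*$ with the following property. For every modulus $\omega$ which is not $O(\omega^*)$ at $0$, there is $f\in C^\omega$ such that

(a) $\operatorname{argmin}f$ is contained in $U_0\cup U_1$ and meets $U_0$;

(b) on $f$, with probability one, $\beta_t$ takes both values infinitely often.

*Proof:* *Step 1: hidden wells.* Let a continuous function $f$, a time $T$, an integer $j\ge1$ and a nonempty relatively open set $V\subset Q$ be given. The set $V$ is uncountable, while the laws of $p_1,\dots,p_T$ in the run on $f$ have only countably many atoms. Hence there are $q\in V$ and $\rho>0$ such that $\{x\in Q:\|x-q\|<2\rho\}$ lies in $V$ and is sampled by time $T$ with probability at most $2^{-j}$. Define
$$\psi(x)=4^{-j}\min\big\{1,\max\{0,\,2-\|x-q\|/\rho\}\big\}.$$
We call $\psi$ a $(T,j,V)$-*well* for $f$, of radius $\rho$. With the same seed, the runs on $f$ and $f-\psi$ agree up to time $T$, including the observed values, with probability at least $1-2^{-j}$.

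*Step 2: a tree of functions.* Call a Lipschitz function *balanced* if its set of minimizers contains nonempty relatively open sets $V_0\subset U_0$ and $V_1\subset U_1$. For each finite strictly increasing sequence $\sigma$ of positive integers we define a balanced function $f_\sigma$ and a time $T_\sigma$. Start with $f_\emptyset=0$ and $T_\emptyset=0$.

Let $\sigma'=(\sigma,j)$ have length $l$, put $i=l\bmod2$, and let $V_0,V_1$ belong to $f_\sigma$.

1. Subtract from $f_\sigma$ a $(T_\sigma,j,V_i)$-well for $f_\sigma$. All minimizers of the resulting function $\tilde f_{\sigma'}$ lie in $U_i$.
2. Choose $T_{\sigma'}>T_\sigma$ such that, on $\tilde f_{\sigma'}$, we have $\beta_{T_{\sigma'}}=i$ with probability at least $1-2^{-j}$.
3. Subtract from $\tilde f_{\sigma'}$ a $(T_{\sigma'},j,V_{1-i})$-well for $\tilde f_{\sigma'}$, and call the result $f_{\sigma'}$.

The two wells have the same depth and flat bottoms, so $f_{\sigma'}$ is balanced.

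*Step 3: the modulus.* Only finitely many sequences end in a given $j$. We can therefore choose a strictly decreasing sequence $\theta_j\to0$ such that every well with parameter $j$ in the tree has radius at least $\theta_j$. Define the modulus
$$\omega^*(\delta)=\sum_{j\ge1}2^{-j}\min\{1,\delta/\theta_j\}.$$
If $\omega(\theta_j)<2^{-j}$ for all large $j$, then $\omega(\delta)<2^{-j}\le2\omega^*(\delta)$ on $[\theta_{j+1},\theta_j]$ for these $j$, and so $\omega=O(\omega^*)$. For the given $\omega$ there are thus $j_1<j_2<\cdots$ with $\omega(\theta_{j_l})\ge2^{-j_l}$.

Put $\sigma_l=(j_1,\dots,j_l)$, and let $f$ be the uniform limit of the functions $f_{\sigma_l}$. Since $\omega$ is concave and nondecreasing, each of the two wells with parameter $j=j_l$ satisfies
$$\operatorname{osc}_\psi(\delta)\le4^{-j}\min\{1,\delta/\theta_j\}\le4^{-j}\,\frac{\omega(\delta)}{\omega(\theta_j)}\le2^{-j}\omega(\delta).$$
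Hence $\operatorname{osc}_f\le2\omega$.

*Step 4: the two claims.* The function $f$ vanishes outside $U_0\cup U_1$ and has a negative minimum. As a uniform limit of balanced functions, it has a minimizer in the closure of $U_0$. This closure is disjoint from $U_1$, which proves (a).

Consider the chain $\tilde f_{\sigma_l},f_{\sigma_l},\tilde f_{\sigma_{l+1}},f_{\sigma_{l+1}},\dots$. Outside an event of probability at most $2\sum_{l'\ge l}2^{-j_{l'}}\le4\cdot2^{-j_l}$, the runs on all these functions agree up to time $T_{\sigma_l}$. Their limit $f$ then has the same values at the sampled points, so by induction on $t$ the run on $f$ agrees with them too. On $f$ we therefore have
$$\mathbb P\big(\beta_{T_{\sigma_l}}\ne l\bmod2\big)\le5\cdot2^{-j_l}.$$
The Borel–Cantelli lemma gives (b). ∎

**Theorem 5.2** Let $Q$ be compact without isolated points, and let $k\ge2$. Let $\Omega$ be a nonempty family of moduli, and let $\mathcal F$ be the set of maps $Q\to\mathbb R^k$ lying in $C^\omega$ for some $\omega\in\Omega$. The following are equivalent.

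(a) Some method satisfies (C) with probability one for every $F\in\mathcal F$.

(b) Some method satisfies (H) with probability one for every $F\in\mathcal F$.

(c) There is a modulus $\omega^*$ such that every $\omega\in\Omega$ is $O(\omega^*)$ at $0$.

If they hold, Algorithm 3 achieves (C) and (H) together, within the size bound of Theorem 4.2.

*Proof:* If (c) holds, then $\mathcal F\subset C^{\omega^*}$. Take any dense sequence of samples, and apply Lemma 2.4(a) and Theorem 3.6.

For the converse implications, fix distinct $q_0,q_1\in Q$ and put
$$\ell(x)=9\,\frac{\|x-q_0\|}{\|q_1-q_0\|},\qquad U_0=\{\ell<1\},\qquad U_1=\{\ell>8\}.$$
Let $L_t=\max_{a\in A_t}\ell(a)$, with $L_t=0$ if $A_t$ is empty. Let $\beta_t=1$ if $L_t>4$, and $\beta_t=0$ otherwise. Recall that $\mathcal F$ contains all Lipschitz maps.

Assume (a), and run the method on $F=(f,\dots,f)$, for which $P_Q=\operatorname{argmin}f$. Under (C), $L_t$ converges to the value of $\ell$ at a minimizer of $f$. Hence the hypothesis of Lemma 5.1 holds. Moreover, (C) forces $\beta_t$ to be eventually constant whenever $\operatorname{argmin}f\subset U_0\cup U_1$. If some $\omega\in\Omega$ were not $O(\omega^*)$, the lemma would give $F\in\mathcal F$ on which (C) has probability zero. This proves (c).

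Assume (b), and run the method on $F=(f,\ell,\dots,\ell)$.

- If $f$ has a minimizer in $U_0$, it dominates every point outside $U_0$. Thus $P_Q\subset U_0$, and (H) forces $\limsup L_t\le2$.
- If $\operatorname{argmin}f\subset U_1$, a minimizer of $f$ with least value of $\ell$ is a Pareto point in $U_1$. Then (H) forces $\liminf L_t\ge7$.

So Lemma 5.1 applies. If some $\omega\in\Omega$ were not $O(\omega^*)$, the lemma would give $f\in C^\omega$ with a minimizer in $U_0$ for which, with probability one, $\beta_t=1$ infinitely often. By the first item, (H) would have probability zero on the corresponding $F\in\mathcal F$. This again proves (c). ∎

**Remarks 5.3** (a) The family of all moduli violates (c), since $\sqrt{\omega^*}$ is a modulus which is not $O(\omega^*)$. Hence no method achieves (C), and none achieves (H), with probability one on all continuous problems.

(b) The maps $(f,\dots,f)$ used for (C) satisfy (W). Thus injectivity cannot simply be deleted from Theorem 2.2, whichever archiver is used.

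(c) For $Q=[0,1]$ and $q_0=0$, the maps used for (H) are injective. Thus injectivity cannot replace (W) in case (ii) of Theorem 3.6.

## 6 Conclusion and Future Work

Archives of worst-case optimal size converge in image space to an ε-Pareto set of any continuous problem on a compact domain, provided the samples are dense. If the domain has no isolated points and a modulus of continuity is prescribed, convergence in parameter space and a gap free limit can be obtained as well, with the same order of archive size. This requires no hypothesis on injectivity or on weak Pareto points. Among unions of modulus classes, the existence of a common modulus is also necessary.

We have proved no rates of convergence. In particular, the enumeration of corners in Algorithm 3 was chosen for the sake of the proof and is not efficient. It would be useful to derive the test corners from the samples, and to bound the time until the corners stabilize under quantitative assumptions on the front.

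## References

[1] H. Attouch. Viscosity solutions of minimization problems. *SIAM J. Optim.* 6, 1996.

[2] K. Deb, M. Mohan, and S. Mishra. Evaluating the ε-domination based multi-objective evolutionary algorithm for a quick computation of Pareto-optimal solutions. *Evol. Comput.* 13, 2005.

[3] A. Dembo and Y. Peres. A topological criterion for hypothesis testing. *Ann. Statist.* 22, 1994.

[4] I. Ekeland. On the variational principle. *J. Math. Anal. Appl.* 47, 1974.

[5] C. I. Hernández Castellanos and O. Schütze. A bounded archiver for Hausdorff approximations of the Pareto front for multi-objective evolutionary algorithms. *Math. Comput. Appl.* 27, 2022.

[6] K. Ikeda, H. Kita, and S. Kobayashi. Failure of Pareto-based MOEAs: does non-dominated really mean near to optimal? *Proc. Congress on Evolutionary Computation*, 2001.

[7] M. Laumanns, L. Thiele, K. Deb, and E. Zitzler. Combining convergence and diversity in evolutionary multiobjective optimization. *Evol. Comput.* 10, 2002.

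[8] M. Laumanns and R. Zenklusen. Stochastic convergence of random search methods to fixed size Pareto front approximations. *European J. Oper. Res.* 213, 2011. See also arXiv:0711.2949.

[9] M. Li, M. López-Ibáñez, and X. Yao. Multi-objective archiving. arXiv:2303.09685, 2023.

[10] J. Nash. The bargaining problem. *Econometrica* 18, 1950.

[11] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[12] S. Sayın. Measuring the quality of discrete representations of efficient sets in multiple objective mathematical programming. *Math. Program.* 87, 2000.

[13] O. Schütze, C. A. Coello Coello, E. Tantar, and E.-G. Talbi. Computing a finite size representation of the set of approximate solutions of an MOP. arXiv:0804.0581, 2008.

[14] O. Schütze and C. Hernández. *Archiving Strategies for Evolutionary Multi-objective Optimization Algorithms*. Springer, 2021.

[15] O. Schütze, M. Laumanns, C. A. Coello Coello, M. Dellnitz, and E.-G. Talbi. Convergence of stochastic search algorithms to finite size Pareto set approximations. INRIA Research Report 6063, 2006; *J. Global Optim.* 41, 2008. Theorem numbers refer to the report.

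[16] O. Schütze, M. Laumanns, E. Tantar, C. A. Coello Coello, and E.-G. Talbi. Computing gap free Pareto front approximations with stochastic search algorithms. *Evol. Comput.* 18, 2010.

[17] C. P. Stephens and W. Baritompa. Global optimization requires global information. *J. Optim. Theory Appl.* 96, 1998.
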